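# On the Optimal Worst-Case Rate of Deterministic Block Coordinate Descent with Step Sizes Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether cyclic block coordinate descent can be improved on coordinate-wise smooth convex functions by changing its order of updates or by taking long steps. Consider $K$ cycles over $p$ blocks of unrestricted dimension. Allow a different predetermined permutation in each cycle and any predetermined relative step sizes $\gamma_k\ge\gamma$, where $C/p\le\gamma\le1$ and $C$ is a large absolute constant. We prove that every such method has worst-case error at least $c\,pK^{-C/(\gamma p)}$ times the squared initial distance to a minimizer. If all iterates are assumed to stay within unit distance of a minimizer, and the mean step is at most $K/(\gamma p^2)$, the worst case is at least $c\gamma p^2/K$. The cyclic method with constant step $\gamma$ matches the first bound up to constants in the prefactor and the exponent, and the second up to a constant factor. In particular, with sufficiently many blocks, no schedule whose steps are at least the classical ones achieves even the rate $O(1/K)$ in terms of the initial distance. The lower bounds extend to orders that select each block a bounded number of times in every sufficiently long window of fixed length. The proofs use a new sufficient interpolation condition for coordinate-wise smooth convex functions.

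## 1 Introduction

A block coordinate descent (BCD) method without momentum is specified by two sequences: the blocks that it updates and its step sizes. There are good reasons to tune both. A random order can be much faster than the cyclic one [14]. For full gradient descent, occasional long steps improve the rate from $N^{-1}$ to $N^{-\log_2(1+\sqrt2)}$ [1, 6].

Kamri, Glineur, Hendrickx and Necoara [8] developed a Performance Estimation Problem (PEP) framework for BCD. Their computations suggest that cyclic coordinate descent (CCD) has the rate $O(1/K)$ under a bound on the initial distance alone, with a linear dependence on the number of blocks. They point to step-size tuning and deterministic acceleration as directions for further work. Numerical evidence that tuned steps accelerate coordinate descent is reported in [9].

Computations treat one method and one horizon at a time. Here we bound the performance of a large class of orders and schedules at every horizon. Within this class, the cyclic order with the *shortest* permitted step is essentially optimal.

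**Related work.** Beck and Tetruashvili [3] proved an $O(1/K)$ rate for CCD with bounded level sets, and Sun and Hong [13] improved its dependence on $p$. Randomized coordinate descent has expected error $O(R^2/K)$ when $R$ is the level-set radius [12]. The bound in [11] gives $O(pR^2/K)$ when $R$ is the initial distance.

The closest lower bounds are those of Sun and Ye [14]. They exhibit a quadratic on which CCD is slower than the randomized method by a factor of order $p^2$, and ask whether a deterministic variant can close the gap. Xiao, Xiao and Sun [16] rule out two symmetrized orders. These results concern particular periodic orders and classical steps.

For arbitrary schedules, one can combine the embedding in [8, Theorem 3.2] with the sharp lower bounds for gradient descent [7, 17]. This gives a lower bound of order $p(pK)^{-\log_2(1+\sqrt2)}$, which leaves room for the full long-step acceleration.

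As in [4, 15], we prescribe a trajectory first and construct the function afterwards. The pairwise interpolation conditions of [8] are necessary but not sufficient, so they cannot complete this second step.

**Contributions and Paper Organization.**

(i) Section 2 gives a sufficient interpolation condition whose constant is independent of the numbers of blocks and points.

(ii) Section 3 states lower bounds for all predetermined orders and schedules satisfying two assumptions: updates are spread among the blocks, and steps are bounded below. Under a bound on the initial distance, the best exponent attainable with permutations and steps at least $\gamma\in[C/p,1]$ is of order $1/(\gamma p)$.

(iii) Under a bound on all iterates, the optimal error in the same class is of order $\gamma p^2/K$, subject to the bound on the mean step stated in the abstract. For $\gamma=1$, the factor $p^2$ therefore survives every predetermined reshuffling.

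(iv) Section 4 contains the construction behind both bounds.

Our constants are large. The results do not cover the two- and three-block experiments of [8], or schedules with arbitrarily small steps in all blocks.

## 2 Preliminaries

### 2.1 Coordinate-wise smooth functions and BCD algorithms

Write $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_p}$, let $U_\ell$ be the injection of block $\ell$, and put $\nabla^{(\ell)}f=U_\ell^\top\nabla f$. The class $\mathcal F^{\rm coord}_{0,\mathbf L}$ consists of the differentiable convex functions, with any block dimensions, such that
$$\|\nabla^{(\ell)}f(x+U_\ell h)-\nabla^{(\ell)}f(x)\|\le L_\ell\|h\|\qquad\text{for all }x,h,\ell .$$
Distances are measured by $\|x\|_{\mathbf L}^2=\sum_\ell L_\ell\|x^{(\ell)}\|^2$.

**Definition 2.1.** A *method* is a predetermined sequence of blocks $(\ell_k)_{k\ge0}$ and relative step sizes $(\gamma_k)_{k\ge 0}$. Its iterates are
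$$x_{k+1}=x_k-\frac{\gamma_k}{L_{\ell_k}}U_{\ell_k}\nabla^{(\ell_k)}f(x_k).$$
The order is *$(M,q)$-spread* if no block occurs more than $M$ times in any $q$ consecutive iterations. It is a *permutation order* if each cycle $\ell_{np},\dots,\ell_{np+p-1}$ is a permutation of the blocks.

Every permutation order is $(2,p)$-spread. Our results hold for each method and each horizon separately, so they include methods designed for a known horizon.

Rescaling the blocks as in [8, Theorem 3.1], we assume $\mathbf L=(1,\dots,1)$ and write $\mathcal F$ for the class. By [8, Theorem 2.2], a differentiable convex function belongs to $\mathcal F$ if and only if
$$f(x+U_\ell h)\le f(x)+\langle\nabla^{(\ell)}f(x),h\rangle+\tfrac12\|h\|^2\qquad\text{for all }x,h,\ell. \tag{1}$$
By the same theorem, every $f\in\mathcal F$ satisfies
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla^{(\ell)}f(y)-\nabla^{(\ell)}f(x)\|^2\qquad\text{for all }x,y,\ell. \tag{2}$$

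### 2.2 Initial assumptions

We consider the supremum of $f(x_N)-f(x_*)$ over $f\in\mathcal F$, minimizers $x_*$ and starting points $x_0$, under one of two constraints.

**Setting INIT.** $\|x_0-x_*\|\le1$. The supremum is denoted by $\mathcal W^{\rm INIT}(N)$.

**Setting ALL.** $\|x_k-x_*\|\le1$ for $0\le k\le N$. The supremum is denoted by $\mathcal W^{\rm ALL}(N)$.

Other radii $R$ multiply these quantities by $R^2$. Setting ALL in [8] constrains only the ends of cycles, so our lower bound also applies to that version.

### 2.3 Sufficient interpolation conditions

For a finite set of triples $(x_i,g_i,f_i)$, define the *gaps*
$$D_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle .$$

**Lemma 2.2.** Suppose that for each $i$ there is a finite family of positive semidefinite quadratic forms $\mathcal Q_w$ and numbers $D_w,\kappa_w>0$ such that:

1. $\langle g_j-g_i,z\rangle-D_{ij}\le\max\{0,\max_w(\sqrt{\mathcal Q_w(z)}-D_w)\}$ for all $j,z$;
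2. $\mathcal Q_w(U_\ell h)\le\kappa_wD_w\|h\|^2$ for all $w,\ell,h$;
3. $\sum_w\kappa_w^4\min\{V/D_w,D_w/V\}\le56^{-4}$ for all $V>0$.

Then some $f\in\mathcal F$ satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.

The proof is in Appendix A.1. In condition 3, gaps of very different sizes interact only weakly. This avoids a logarithmic loss in $p$.

## 3 Worst-case behavior of BCD algorithms

### 3.1 Lower bounds and optimality of (CCD)

**Theorem 3.1.** For every integer $M\ge1$ there are $c,C>0$, depending only on $M$, with the following property. Let the order be $(M,q)$-spread and let $\gamma_k\ge\gamma$ for all $k$, where $C/q\le\gamma\le1$. Then, for every $N\ge1$,
$$\mathcal W^{\rm INIT}(N)\ge c\,q\,(1+N/q)^{-C/(\gamma q)}. \tag{3}$$
If also $\sum_{k<N}\gamma_k\le N^2/(\gamma q^3)$, then
$$\mathcal W^{\rm ALL}(N)\ge c\,\gamma q^3/N. \tag{4}$$
Both bounds remain valid with $f(x_N)$ replaced by $\min_{k\le N}f(x_k)$.

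The matching upper bounds follow from a short descent argument in the style of [3, 13], given in Appendix A.2.

**Proposition 3.2.** For any permutation order and any constant step $\gamma\in[1/p,1]$,
$$\mathcal W^{\rm INIT}(pK)\le2pK^{-1/(9\gamma p)},\qquad \mathcal W^{\rm ALL}(pK)\le8\gamma p^2/K .$$

Taking $(M,q)=(2,p)$ gives the following consequence.

**Corollary 3.3.** There are absolute constants $c,C>0$ such that, for $C/p\le\gamma\le1$ and $K\ge1$,
$$c\,pK^{-C/(\gamma p)}\le\inf\mathcal W^{\rm INIT}(pK)\le2pK^{-1/(9\gamma p)},$$
where the infimum is over all permutation orders and all schedules with $\gamma_k\ge\gamma$. If $K\ge\gamma^2p^2$ and the schedules are further required to have mean step at most $K/(\gamma p^2)$, then
$$c\gamma p^2/K\le\inf\mathcal W^{\rm ALL}(pK)\le8\gamma p^2/K .$$

For classical CCD, the corollary confirms the linear growth in $p$ at fixed $K$ observed in [8] for Setting INIT. It also shows that the rate $O(1/K)$ fails in that setting when $p$ is large.

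The silver schedule of [1] has steps larger than $1$ whose sum is $O(N^{1.28})$. For large $p$ it is therefore subject to the first bound at all horizons, and to the second at all sufficiently large horizons.

We also obtain a necessary condition on arbitrary schedules.

**Corollary 3.4.** Suppose that a method with a permutation order and any real steps satisfies $\mathcal W^{\rm INIT}(pK)=O(K^{-\alpha})$ for some $\alpha\in(0,1]$. For each $\gamma\in(0,1]$, at most $C/(\alpha\gamma)$ blocks have all their steps at least $\gamma$.

*Proof.* Let $p'$ be the number of these blocks. On functions that depend only on them, the other updates have no effect. Hence either $\gamma p'<C$, or Corollary 3.3 applies and gives $\alpha\le C/(\gamma p')$. ∎

### 3.2 Reduction to a trajectory without blocks

We show that every method in Theorem 3.1 can be made to follow a coarse trajectory of the following kind.

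**Definition 3.5.** Let $(a_n)_{n\ge1}$ be positive and nonincreasing, with $a_{2n}\ge a_n/2$. A *$(\nu,\varepsilon,A)$-profile* with amplitudes $(a_n)$ consists of vectors $Y_n,u_n$ in a Hilbert space and numbers $F_n$, for $1\le n\le\nu+1$, such that

- **(P1)** $\|u_n\|\le a_n$, $\ \|Y_{n+1}-Y_n\|\le a_n$, and $F_n-F_{n+1}=\varepsilon a_n^2$;
- **(P2)** $F_m-F_n-\langle u_n,Y_m-Y_n\rangle\ge A(a_m^2-16a_n^2)$;
- **(P3)** $F_n\ge Aa_n^2$ and $\langle u_n,Y_n\rangle-F_n\ge Aa_n^2$,

whenever the indices are in range.

The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ below hide constants depending only on $M$.

**Proposition 3.6.** There are $A,C_1$, depending only on $M$, with the following property. Fix an $(M,q)$-spread method with $\gamma_k\ge\gamma$, where $C_1/q\le\gamma\le1$, and a horizon $N\ge q$. There are $\nu\asymp N/q$ and $\varepsilon\asymp1/(\gamma q)$ such that every $(\nu,\varepsilon,A)$-profile yields a function $f\in\mathcal F$, a minimizer $x_*$ and a starting point $x_0$ with
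$$\min_{k\le N}f(x_k)-f(x_*)\gtrsim q^2F_\nu,\qquad\|x_0-x_*\|^2\lesssim q\|Y_1\|^2, \tag{5}$$
$$\max_{k\le N}\|x_k-x_*\|^2\lesssim q\Big(\|Y_1\|+\sum_{n\le\nu}\|Y_{n+1}-Y_n\|\Big)^2+\frac{a_1^2}{\gamma}\sum_{k<N}\gamma_k. \tag{6}$$

The proposition is proved in Section 4.

*Proof of Theorem 3.1.* **Setting ALL.** The assumption on the steps implies $N\ge\gamma^2q^3\ge q$. Thus $\varepsilon\nu\asymp N/(\gamma q^2)\ge\gamma q$. For large $C$ we have $\varepsilon\nu\ge A$ and $\varepsilon\le1$, so the scalars
$$a_n=u_n=1,\qquad Y_n=\varepsilon(3\nu+1-n),\qquad F_n=\varepsilon(2\nu+1-n)$$
form a profile. By (5), the error is $\gtrsim N/\gamma$. By (6), the squared radius is $\lesssim N^2/(\gamma^2q^3)$. Their ratio gives (4).

**Setting INIT.** Since (5) covers every iterate, we may assume $N\ge q$. Put $\alpha=128\varepsilon$, which is at most $1$ for large $C$. Fix $n_0=2^{i_0}\ge128A$, and index the profile from $n_0$ instead of $1$. Set
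$$a_n=n^{-(1+\alpha)/2},\qquad F_n=\varepsilon\sum_{k\ge n}a_k^2 .$$
The shifted amplitudes satisfy the doubling condition. Comparison with an integral gives $na_n^2/128\le F_n\le na_n^2/64$.

Let $(e_i)$ be orthonormal, and put $\bar a_i=a_{2^i}$ and $R_i=\sum_{2^i\le n<2^{i+1}}a_n^2/\bar a_i$. Start from $Y_{n_0}=R_{i_0-1}e_{i_0-1}$. For $2^i\le n<2^{i+1}$, define
$$Y_{n+1}=Y_n+\frac{a_n^2}{\bar a_i}e_i,\qquad u_n=\frac{2F_{2^i}}{R_{i-1}}e_{i-1}-\varepsilon\sum_{j\ge i}\bar a_je_j .$$
Since $R_{i-1}\ge2^i\bar a_i/8$, we have $\|u_n\|\le(\frac14+2\varepsilon)\bar a_i\le\bar a_i/2\le a_n$. Thus (P1) holds.

For $m\ge2^i$ we have $\langle u_n,Y_m\rangle=F_{2^i}+F_m$. This proves (P3), and shows that the left side of (P2) equals, for every $m$,
$$F_m+F_{2^i}-\langle u_n,Y_m\rangle .$$
This expression vanishes for $m\ge2^i$. It is nonnegative for $m<2^i$, because then $\langle u_n,Y_m\rangle\le2F_{2^i}$. If $a_m>4a_n$, then $m<n/4<2^{i-1}$, so $\langle u_n,Y_m\rangle=0$ and the expression is at least $F_m\ge Aa_m^2$. Hence (P2) holds.

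Finally, $\|Y_{n_0}\|\lesssim1$ and $F_{n_0+\nu}\gtrsim(1+N/q)^{-\alpha}$. Now (5) gives (3). ∎

## 4 Construction of the worst-case functions

We make most partial gradients large, but keep each one small near the times when its block is updated. Each block has two kinds of directions:

- *Private* directions are used by one group of nearby updates. They produce the positive gaps that allow the gradients to change, and they are scaled so that long steps gain nothing.
- *Shared* directions carry the profile.

Put $\theta=1/\gamma$. We will fix a large $A$, then a small $\delta$, then a small $\eta$, all depending only on $M$. Until they are fixed, hidden constants are independent of these three parameters. Define
$$B=10^8M^3,\qquad H_m=(B+1)^m\lceil\theta/\eta\rceil,\qquad H=H_M,\qquad C_0=10M(B+1)^M,$$
$$Q=\Big\lfloor\frac q{6MC_0}\Big\rfloor,\qquad E=\delta\eta Q^2,\qquad\varepsilon=\frac{C_0\theta Q}{E}.$$
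For $m\le M$ we have $\theta\le\eta H_m\le C_0\theta/(5M)$. We choose $C_1$ last, so that $H/Q$ and $\varepsilon$ are as small as needed. In particular, $\theta Q\le E$.

### 4.1 Grouping the updates

Partition the iterations $0,\dots,N-1$ into *groups*, each consisting of updates of a single block. In each group choose a *leader* with the largest step. The *clock* $t_k$, for $0\le k\le N$, is the number of leaders preceding $k$. Label each group by the clock of its leader. The labels are then $0,\dots,T-1$, where $T=t_N$. If group $s$ has $m$ members, put $h_s=H_m$.

**Lemma 4.1.** The groups can be chosen so that:

(a) each group $s$ has at most $M$ members, and $|t_k-s|\le h_s$ for every member $k$;

(b) distinct groups $s,s'$ of the same block satisfy $|s-s'|\ge B\max\{h_s,h_{s'}\}$;

(c) among any $3C_0Q$ consecutive labels, at most $M$ belong to the same block.

*Proof.* Under (a), the iterations whose clock lies in an interval of length $r$ are consecutive, and there are at most $M(r+2H+1)$ of them.

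Start with singletons, which satisfy (a). Whenever two groups violate (b), merge them and keep the leader with the larger step. Before the merger their members lie in a clock interval of length at most $(B+2)H$. By the count above they lie among $q$ consecutive iterations, so the merged group has at most $M$ members.

Removing a leader cannot increase clock distances. The members of the merged group are therefore within $(B+1)\max\{h_s,h_{s'}\}$ of its leader. Since $H_{m+1}=(B+1)H_m$, property (a) is preserved. The process terminates, giving (b). The same count gives (c), because $M(3C_0Q+2H+1)\le q$. ∎

### 4.2 Private directions

Let $s^-$ and $s^+$ be the preceding and following groups of the block of $s$. Omitting any missing neighbor, put
$$s_L=\max\{s^-+h_{s^-},\,s-2Q\},\qquad s_R=\min\{s^+-h_{s^+},\,s+2Q\},$$
$$\omega_s(t)=\max\{0,\min\{t-s_L,s_R-t\}\}.$$
Let $\psi_s(t)$ be the projection of $t-s-2h_s$ onto $[-\omega_s(t),\omega_s(t)]$.

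The function $\psi_s$ is $1$-Lipschitz, is bounded by $2Q$ in absolute value, and vanishes for $|t-s|\ge2Q$. It also vanishes at the clocks of all members of other groups of the same block. At any $t$, at most two groups of a block have $\psi_s(t)\ne0$. Both $s_L$ and $s_R$ are at distance at least $(B-1)h_s$ from $s$, so
$$\psi_s(t)=t-s-2h_s\qquad\text{if }|t-s|\le Bh_s/3. \tag{7}$$

Let $\gamma_s^*$ be the step of the leader and $\Gamma_s$ the sum of the steps of the group. For a member $k$ we have $-3h_s\le\psi_s(t_k)\le-h_s$. Define
$$\mu_k=\frac{\gamma_k|\psi_s(t_k)|}{2h_s\gamma_s^*},\qquad\rho_s=\eta\Big(\sum_{k\in s}\mu_k|\psi_s(t_k)|-\frac12\Big).$$
The leader has $\mu_k=1$, and
$$\frac{\gamma_k}{2\Gamma_s}\le\mu_k\le\frac32,\qquad\theta\le\rho_s\le C_0\theta. \tag{8}$$

Divide the labels into consecutive *rounds*. Close a round as soon as its sum of $\rho_s$ reaches $C_0\theta Q$, and join any remainder to the last round. At least one round is closed, since $T\ge q/M$. Let $\nu$ be the number of rounds. Round $n$ has $Q_n$ labels, with
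$$Q\le Q_n\le3C_0Q,\qquad C_0\theta Q\le\sum_{s\text{ in round }n}\rho_s\le3C_0\theta Q. \tag{9}$$
Thus $\nu\asymp N/q$. We assign the clock value $T$ to round $\nu$.

Now fix a $(\nu,\varepsilon,A)$-profile. For each group $s$, introduce a new orthonormal direction $e_s$ in its block. The private gradient at clock $t$ is
$$G^{\rm pr}(t)=\sum_sb_s\sqrt{\frac{\eta}{2h_s\gamma_s^*}}\;\psi_s(t)\,e_s .$$
The amplitude $b_s$ will be constant on each round $n$, with $a_n^2/6\le b_s^2\le a_n^2$. The square root is at most $\eta$, because $h_s\gamma_s^*\ge1/\eta$.

### 4.3 Shared directions

We first enlarge the profile so that its gaps grow with time. With new orthonormal vectors $e'_k$, put
$$\hat Y_n=Y_n+\sum_{k<n}a_ke'_k,\qquad\hat u_n=u_n+a_n\sum_{k<n}\frac{e'_k}{(n-k)^{2/3}}-a_n\sum_{k\ge n}\frac{e'_k}{(k-n+1)^{2/3}}.$$
Then $\|\hat u_n\|$ and $\|\hat Y_{n+1}-\hat Y_n\|$ are $O(a_n)$. The new coordinates add only nonnegative terms to (P2) and (P3). Since $a_k\ge a_n/2$ for $k\le2n$, we get
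$$F_m-F_n-\langle\hat u_n,\hat Y_m-\hat Y_n\rangle\ge A(a_m^2-16a_n^2)+\tfrac12a_n^2\min\{|m-n|,n\}^{1/3}, \tag{10}$$
$$\langle\hat u_n,\hat Y_n\rangle-F_n\ge Aa_n^2+a_n^2(n-1)^{1/3}. \tag{11}$$
Let $\hat u(t)$ be the piecewise affine function equal to $\hat u_n$ at the first label of round $n$, and to $\hat u_{\nu+1}$ at $T$.

Different rounds may use different blocks, and each gradient will be switched off on some blocks. We nevertheless need every gradient to measure the displacement of every round exactly. For this we use the classical eigenvectors of adjoint shifts on a space of words; see [5].

Take a Hilbert space with an orthonormal basis indexed by finite words over $\{1,\dots,p\}$. Let $\Omega$ be the empty word, and let $S_\ell$ prepend the letter $\ell$. The $S_\ell$ are isometries with mutually orthogonal ranges.

Let $\pi_n(\ell)$ be the fraction of the groups of round $n$ that belong to block $\ell$. Lemma 4.1(c) gives $\|\pi_n\|^2\le M/Q$. With $\lambda=2\sqrt{M/Q}$, define
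$$\Phi_n=\sum_{r\ge0}\Big(\lambda^{-1}\sum_\ell\pi_n(\ell)S_\ell\Big)^r\Omega .$$
Then
$$\|\Phi_n\|\le2,\qquad\langle\Omega,\Phi_n\rangle=1,\qquad\lambda S_\ell^*\Phi_n=\pi_n(\ell)\Phi_n. \tag{12}$$

The shared space of each block is a copy of the tensor product of the enlarged profile space with this space of words. It is orthogonal to the private directions, and $S_\ell$ acts on its second factor. A group $s$ in round $n$ will move its block by
$$\xi_s=\delta\,\frac Q{Q_n}(\hat Y_{n+1}-\hat Y_n)\otimes\Phi_n,\qquad\|\xi_s\|\lesssim\delta a_n .$$

Put $\tau(r)=\max\{0,\min\{1,2-|r|\}\}$ and $Q'=Q/(80M)$. With $s$ ranging over the groups of block $\ell$, define
$$v_\ell(t)=-\sum_s\tau\Big(\frac{t-s}{h_s}\Big)\frac{\xi_s}{\Gamma_s},\qquad\chi_\ell(t)=\max_s\tau\Big(\frac{t-s}{Q'}\Big).$$
Both are zero for an unused block. At most $5Q'$ of the numbers $\chi_\ell(t)$ are nonzero, so $\|\lambda\sum_\ell\chi_\ell(t)S_\ell\|\le1/2$. We may therefore define the shared gradient in block $\ell$ by
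$$G_\ell^{\rm sh}(t)=v_\ell(t)+(1-\chi_\ell(t))\phi(t),$$
$$\phi(t)=\Big(I-\lambda\sum_\ell\chi_\ell(t)S_\ell\Big)^{-1}\Big(\eta Q\,\hat u(t)\otimes\Omega-\lambda\sum_\ell S_\ell v_\ell(t)\Big).$$
By (12), for every $t$, $n$ and $y$,
$$\sum_\ell\big\langle G^{\rm sh}_\ell(t),\,\delta Q\pi_n(\ell)\,y\otimes\Phi_n\big\rangle
=\delta Q\Big\langle\lambda\sum_\ell S_\ell v_\ell+\phi-\lambda\sum_\ell\chi_\ell S_\ell\phi,\;y\otimes\Phi_n\Big\rangle
=E\langle\hat u(t),y\rangle. \tag{13}$$

Let $G=G^{\rm pr}+G^{\rm sh}$. For $t$ in round $n$, every block of $G$, and of each of its two parts, satisfies
$$\|G_\ell(t)\|\lesssim\eta Qa_n,\qquad\|G_\ell(t+1)-G_\ell(t)\|\lesssim\eta a_n. \tag{14}$$
For the private part, this follows from the properties of $\psi_s$. For the shared part, only $O(H)$ vectors $v_\ell(t)$ are nonzero. Each has norm $O(\theta a_n)$ and increment $O(\eta a_n)$. The increment of $\hat u$ is $O(a_n/Q)$. The increments of $\chi_\ell$ and of $\lambda\sum_\ell\chi_\ell S_\ell$ are $O(1/Q)$. The inverse in the definition of $\phi$ has norm at most $2$, and the resolvent identity shows that its increment is $O(1/Q)$. Since $\lambda\sqrt H\lesssim1$ and $\theta\le\eta Q$, we obtain (14).

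### 4.4 The trajectory and its gaps

Set $x_0=0$, $f_0=EF_1$ and $g_k=G(t_k)$. For $k$ in group $s$, put
$$d_k=-\gamma_kU_{\ell_k}g_k^{(\ell_k)},\qquad x_{k+1}=x_k+d_k,\qquad f_{k+1}=f_k+\langle g_k,d_k\rangle+\tfrac12\eta b_s^2\,\mathbf 1_{\{k\text{ is a leader}\}}.$$
At iteration $k$ we have $\chi_{\ell_k}(t_k)=1$ and $v_{\ell_k}(t_k)=-\xi_s/\Gamma_s$. Consequently, for every $t$,
$$d_k^{\rm sh}=\frac{\gamma_k}{\Gamma_s}U_{\ell_k}\xi_s,\qquad\langle G^{\rm pr}(t),d_k\rangle=\eta b_s^2\mu_k\psi_s(t). \tag{15}$$

The members of group $s$ decrease $f_k$ by a total of $b_s^2\rho_s+\|\xi_s\|^2/\Gamma_s$. Over round $n$, the second terms sum to $O(\delta^2\theta Qa_n^2)$, which is at most $C_0\theta Qa_n^2/2$ for small $\delta$. By (9), we can choose the common value $b_s^2\in[a_n^2/6,a_n^2]$ so that the total decrease is exactly
$$C_0\theta Qa_n^2=E(F_n-F_{n+1}).$$

Add a triple indexed by $*$, with $f_*=0$, $g_*=0$ and
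$$x_*^{(\ell)}=-\delta Q\pi_1(\ell)\,Y_1\otimes\Phi_1 .$$
The data involve finitely many vectors, so we restrict each block to their finite-dimensional span.

**Lemma 4.2 (nearby iterates).** There is $c_1>0$, depending only on $M$, such that the following holds for small $\delta$. If $t_j$ is in round $n$ and $r=|t_i-t_j|\le Q$, then $D_{ij}\ge c_1\eta a_n^2r^2$.

*Proof.* Put $t=t_j$ and $\sigma=\operatorname{sign}(i-j)$. Summing over $\min\{i,j\}\le k<\max\{i,j\}$, and writing $s$ for the group of $k$, we have
$$D_{ij}=\sum_k\sigma\Big(\langle g_k-g_j,d_k\rangle+\tfrac12\eta b_s^2\mathbf 1_{\{k\text{ is a leader}\}}\Big). \tag{16}$$
This is zero if $r=0$, so assume $r\ge1$.

In the sum, $\sigma(t_k-t)=|t_k-t|\le r$. There are exactly $r$ leaders, with labels $t,\dots,t+r-1$ if $\sigma=1$ and $t-r,\dots,t-1$ if $\sigma=-1$. All groups involved are within two rounds of $n$, so $a_n^2/96\le b_s^2\le16a_n^2$. By (8), (14) and (15), the shared part of term $k$ is $O(\delta\eta a_n^2\mu_k|t_k-t|)$.

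Call a group *affine* if $|t-s|\le Bh_s/3$. By (7), the private part of $\sigma\langle g_k-g_j,d_k\rangle$ is then $\eta b_s^2\mu_k|t_k-t|$. For small $\delta$, every term of an affine group is thus nonnegative. Its leader, if present in the sum, contributes at least $\eta b_s^2\max\{1,|s-t|\}/4$.

For any other group involved, $Bh_s/3<|t-s|\le r+h_s$. Hence $h_s<4r/B$ and $1\le\sigma(s-t)\le2r$. Moreover $-\sigma\psi_s(t)=|\psi_s(t)|$. Using $|\psi_s(t_k)|\le3h_s$, the terms of these at most $2r$ groups sum to at least
$$\sum_k\eta b_s^2\mu_k|\psi_s(t)|-\Big(\frac{640M}B+O(\delta)\Big)\eta a_n^2r^2. \tag{17}$$

If $r\le B/4$, all groups involved are affine, and summing over the leaders proves the claim. Otherwise put $r_0=r/(16M)\ge1$. By Lemma 4.1(c), the $r$ leaders belong to at least $r/M$ blocks. For each of these blocks, keep the label nearest to $t$ among the $r$ labels. Discard those with $|s-t|\le r_0$; there are at most $r_0+1$.

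We also discard the remaining labels with $\omega_s(t)<r_0$. To count them, suppose $\sigma=1$. Then $s^-<t$ and $t-s^--h_{s^-}<r_0$. Lemma 4.1(b) gives
$$Bh_{s^-}\le s-s^-\le r+r_0+h_{s^-},$$
so $h_{s^-}\le r_0$ and $0<t-s^-<2r_0$. If $\sigma=-1$, the same argument gives $0\le s^+-t<2r_0$. In either case at most $2r_0+1$ further labels are discarded.

At least $r/(2M)$ leaders remain. Each contributes at least $\eta b_s^2r_0/4$, either as an affine term or through the first sum in (17), where $|\psi_s(t)|\ge r_0/2$. Therefore
$$D_{ij}\ge\Big(\frac1{12288M^2}-\frac{640M}B-O(\delta)\Big)\eta a_n^2r^2 .$$
Our choice of $B$ proves the claim for small $\delta$. ∎

Put $\zeta_{mn}=(1+\min\{|m-n|,n\})^{1/3}$.

**Lemma 4.3 (distant iterates and the minimizer).** Choose $A$ large and then $\delta$ small. If $t_i$ is in round $m$ and $t_j$ in round $n$, then
$$D_{ij}\ge E\big(a_m^2+a_n^2\zeta_{mn}/8\big)\qquad\text{whenever }|t_i-t_j|>Q, \tag{18}$$
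$$D_{i*}=f_i\ge EF_m/2\ge Ea_m^2,\qquad D_{*j}\ge Ea_n^2\zeta_{0n}/8. \tag{19}$$

*Proof.* Let $X_m$ be the total shared displacement of all groups in rounds before $m$. Members of groups in rounds at most $m-2$ precede $i$, and those in rounds at least $m+2$ follow it. Hence
$$f_i=EF_m+O(Ea_m^2),\qquad\sum_\ell\|(x_i^{\rm sh}-X_m)^{(\ell)}\|\lesssim\delta Qa_m. \tag{20}$$
Together with (P3), this proves the first part of (19).

Put $t=t_j$ and $\Pi_i=\langle g_j^{\rm pr},x_j-x_i\rangle$. By (13), (14) and (20),
$$D_{ij}=\Pi_i+E\big[F_m-F_n-\langle\hat u(t),\hat Y_m-\hat Y_n\rangle\big]+O\big(E(a_m^2+a_n^2)\big). \tag{21}$$
Up to $O(a_n^2)$, the bracket is a convex combination of the left sides of (10) for $(m,n)$ and $(m,n+1)$. It is therefore at least
$$A(a_m^2-16a_n^2)+a_n^2\zeta_{mn}/8-O(a_n^2).$$

Suppose $|t_i-t|>Q$, and choose $i'$ between $j$ and $i$ with $|t_{i'}-t|=Q$. Let $\sigma=\operatorname{sign}(i-j)$. Every update between $i'$ and $i$ belongs to a group with $\sigma(s-t)\ge Q-H>2H$. By (15), it contributes nonnegatively to $\Pi_i$. Thus
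$$\Pi_i\ge\Pi_{i'}=D_{i'j}-(f_{i'}-f_j)+\langle g_j^{\rm sh},x_{i'}-x_j\rangle\ge\big(c_1/\delta-O(1)\big)Ea_n^2,$$
by Lemma 4.2 and (14). Substitution in (21) gives
$$D_{ij}/E\ge(A-O(1))a_m^2+\big(c_1/\delta-16A-O(1)\big)a_n^2+a_n^2\zeta_{mn}/8 .$$
This proves (18).

Finally, (13) and the definition of $x_*$ give
$$D_{*j}=\Pi_0+E\big[\langle\hat u(t),\hat Y_n\rangle-F_n\big]+O(Ea_n^2).$$
For $k<j$ in group $s$ we have $\psi_s(t)\ge-3h_s$, and only $O(Q)$ groups have $\psi_s(t)\ne0$. Hence $\Pi_0\ge-O(\theta Qa_n^2)\ge-O(Ea_n^2)$. Applying (11) at $n$ and $n+1$ proves the last inequality for large $A$. ∎

### 4.5 Proof of Proposition 3.6

Fix $A$ and $\delta$ as above. We apply Lemma 2.2. For an iterate $i$ with $t_i$ in round $m$, we use three types of forms. Write $Z_t(z)=\langle G(t+1)-G(t),z\rangle$ for $0\le t<T$. The bounds on $\kappa_w$ all follow from (14).

- For each $r\in\{1,2,4,\dots\}$ with $r\le Q$, take
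$$\mathcal Q_w=2r\sum_{|t-t_i|\le2r}Z_t^2,\qquad D_w=c_1\eta a_m^2r^2/4,\qquad\kappa_w\lesssim\eta .$$
- Take the single form
$$\mathcal Q_w=4\langle g_i,z\rangle^2,\qquad D_w=2Ea_m^2,\qquad\kappa_w\lesssim\eta/\delta .$$
- For each round $n$, with first label $s_n$, take
$$\mathcal Q_w=8\langle G(s_n),z\rangle^2+8Q_n\sum_{t=s_n}^{s_n+Q_n-1}Z_t^2,\qquad D_w=Ea_n^2\zeta_{mn}/4,\qquad\kappa_w\lesssim\frac{\eta}{\delta\zeta_{mn}}.$$

We verify condition 1. It is immediate if $t_j=t_i$. If $1\le|t_j-t_i|\le Q$, it follows from Lemma 4.2 and the Cauchy–Schwarz inequality, using the first type with $r\le|t_j-t_i|<2r$.

For a distant $j$ with $t_j$ in round $n$, (18) gives
$$\langle g_j-g_i,z\rangle-D_{ij}\le2\max\big\{|\langle g_i,z\rangle|-Ea_m^2,\ |\langle g_j,z\rangle|-Ea_n^2\zeta_{mn}/8\big\}.$$
The last two types cover these two terms, since the form of round $n$ dominates $4\langle g_j,z\rangle^2$. By (19), the second type also covers $j=*$. For $i=*$, we use only the third type, with $m=0$.

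For condition 3, the numbers $D_w$ of the first type form a geometric sequence of ratio $4$. Their contribution is therefore $O(\eta^4)$, uniformly in $V$. The other contributions are $O((\eta/\delta)^4)$, because $\sum_n\zeta_{mn}^{-4}$ is bounded uniformly in $m$. A sufficiently small $\eta$ gives condition 3.

Lemma 2.2 now provides an interpolating $f\in\mathcal F$. By induction, the method applied to $f$ generates exactly $x_0,\dots,x_N$. The point $x_*$ is a minimizer because $g_*=0$.

With $\delta$ and $\eta$ fixed, $E\asymp q^2$ and $\varepsilon\asymp1/(\gamma q)$. Thus (19) and $\|\pi_1\|^2\le M/Q$ give (5).

It remains to bound the displacement. Any subset of the updates of round $n$ moves the iterate by $O(\sqrt Q\,\|Y_{n+1}-Y_n\|)$ in the directions of the original profile. It moves the iterate by $O(\sqrt Q\,a_n)$ in the directions associated with $e_n'$. The latter displacements are orthogonal for different rounds, so their total squared norm is
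$$O(Q\nu a_1^2)\lesssim a_1^2N\le a_1^2\theta\sum_{k<N}\gamma_k .$$
The private displacements of different groups are also orthogonal. That of group $s$ has squared norm $O(b_s^2\eta h_s\gamma_s^*)=O(a_1^2\theta\gamma_s^*)$. Adding these bounds proves (6). ∎

## 5 Conclusion

For permutation orders and relative steps at least $\gamma\in[C/p,1]$, the best exponent in Setting INIT is of order $1/(\gamma p)$. In Setting ALL, subject to the stated bound on the mean step, the best error is of order $\gamma p^2/K$. Constant-step CCD attains both orders. With many blocks, a predetermined schedule can therefore reach the rate $O(1/K)$ in Setting INIT only by taking some steps of size $O(1/p)$ in most blocks.

We have not settled whether schedules mixing long steps with arbitrarily small ones can accelerate deterministic BCD. The same question remains open for small numbers of blocks, for orders that are not spread, and for rules that adapt to observed gradients.

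## Appendix

### A.1 Proof of Lemma 2.2

We construct an upper model at each point and take a convex envelope. The envelope step follows the approach of [2, 10].

**Upper models.** Fix $i$ and its family of forms. Put $\Lambda_w(V)=\max\{V^2,V^{1/2}D_w^{3/2}\}$, and define
$$J(V,z)=V\sum_w\Big(\frac{\mathcal Q_w(z)}{\Lambda_w(V)}\Big)^4,\qquad\Psi_i(z)=\inf_{V>0}\{V+J(V,z)\}.$$
Then $\Psi_i\ge0$ and $\Psi_i(0)=0$. For $a=(\mathcal Q_w(z)/\Lambda_w(V))^{1/2}$, Young's inequality gives
$$\sqrt{\mathcal Q_w(z)}=\max\{aV,\,aV^{1/4}D_w^{3/4}\}\le V(1+a^8)+D_w .$$
By condition 1, it follows that
$$\Psi_i(z)\ge\langle g_j-g_i,z\rangle-D_{ij}\qquad\text{for all }j,z. \tag{22}$$

**Curvature in one block.** If all the forms vanish at $z$, then $\Psi_i(z)=0$, and the choice $V=\|h\|^4$ shows that $\Psi_i(z+h)$ is at most a constant times $\|h\|^4$. At any other $z$ the infimum is attained, and the minimizers for nearby points stay in a compact subset of $(0,\infty)$. Thus $\Psi_i$ is continuous.

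Let $V$ be a minimizer at a point of the second kind. For $s>1$ we have $J(sV,z)\le J(V,z)/s$, so minimality gives $J(V,z)\le sV$. Letting $s\downarrow1$ yields
$$\sum_w(\mathcal Q_w(z)/\Lambda_w(V))^4\le1 .$$
Along a unit vector in one block, condition 2 bounds the second derivative of $\mathcal Q_w^4$ by $56\,\mathcal Q_w(z)^3\kappa_wD_w$. By Hölder's inequality and condition 3, the corresponding second derivative of $J(V,\cdot)$ at $z$ is at most
$$56\Big(\sum_w\Big(\frac{V\kappa_wD_w}{\Lambda_w(V)}\Big)^4\Big)^{1/4}\le56\Big(\sum_w\kappa_w^4\min\Big\{\frac V{D_w},\frac{D_w}V\Big\}\Big)^{1/4}\le1 .$$

On every line parallel to a block, parametrized by arc length $t$, the function $\Psi_i$ is therefore touched from above at each point by a smooth function with second derivative at most $1$ there. For $\epsilon>0$, the continuous function $\Psi_i-(1+\epsilon)t^2/2$ then has no local minimum, even after an affine function is subtracted. Hence it lies above its chords and is concave. Letting $\epsilon\downarrow0$, we obtain
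$$\Psi_i(z+h)+\Psi_i(z-h)\le2\Psi_i(z)+\|h\|^2 \tag{23}$$
for every $h$ supported in one block.

**Convex envelope.** Define
$$\bar f(x)=\min_i\{f_i+\langle g_i,x-x_i\rangle+\Psi_i(x-x_i)\},$$
and let $f$ be its convex envelope. By (22), $\bar f$ dominates every affine function $f_j+\langle g_j,\cdot-x_j\rangle$. Also $\bar f(x_j)\le f_j$. Thus $f$ is finite, $f(x_j)=f_j$, and $g_j\in\partial f(x_j)$.

Inequality (23) passes to $\bar f$ by choosing a minimizing index at the midpoint. It passes to $f$ by translating all points of a convex combination by $\pm h$. A finite convex function satisfying this inequality has all its partial derivatives, and is therefore differentiable. Finally, $h\mapsto f(x+U_\ell h)-\|h\|^2/2$ is continuous and midpoint concave, hence concave. This gives (1), so $f\in\mathcal F$. ∎

### A.2 Proof of Proposition 3.2

Combining (1) and (2) gives, for all blocks $\ell,\ell'$,
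$$\|\nabla^{(\ell)}f(x+U_{\ell'}h)-\nabla^{(\ell)}f(x)\|\le\|h\|. \tag{24}$$
In particular, $\nabla f$ is $p$-Lipschitz.

Let $\Delta_n=f(x_{np})-f(x_*)$ and $R_n=\|x_{np}-x_*\|$. Let $\Sigma_n^2$ be the sum of the squared norms of the partial gradients used in cycle $n$. By (1), (24) and convexity,
$$\Delta_n-\Delta_{n+1}\ge\tfrac\gamma2\Sigma_n^2,\qquad\Delta_n\le(1+\gamma p)\Sigma_nR_n\le2\gamma p\,\Sigma_nR_n,\qquad R_{n+1}\le R_n+\gamma\Sigma_n .$$

We may assume $\Delta_K>0$. The first two inequalities imply $1/\Delta_{n+1}-1/\Delta_n\ge1/(8\gamma p^2R_n^2)$. Hence
$$\Delta_K\le\frac{8\gamma p^2}K\max_{n<K}R_n^2, \tag{25}$$
which is the bound for Setting ALL.

The same inequalities give
$$\frac{R_{n+1}}{R_n}\le1+4\gamma p\,\frac{\Delta_n-\Delta_{n+1}}{\Delta_n}\le\Big(\frac{\Delta_n}{\Delta_{n+1}}\Big)^{4\gamma p}.$$
In Setting INIT we have $R_0\le1$ and $\Delta_0\le p$. Therefore $R_n\le(p/\Delta_K)^{4\gamma p}$ for $n\le K$. Substituting in (25) yields
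$$\Delta_K\le p\Big(\frac{8\gamma p}K\Big)^{1/(1+8\gamma p)}\le2pK^{-1/(9\gamma p)}. \qquad ∎$$
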